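# THE PROXIMAL POINT ALGORITHM WHEN UNIFORM CONVEXITY FAILS IN FINITELY MANY DIRECTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the proximal point algorithm in a complete, possibly unbounded, $p$-uniformly convex metric space, $p\ge2$. Let $f$ be a proper convex lower semicontinuous function which has a minimizer and is uniformly convex with modulus $\omega$ up to finitely many directions. If $\int_0^1\log(1/\omega(t))\,dt<\infty$, then every proximal sequence has finite length, and its limit minimizes $f$ whenever $\sum\lambda_n^{1/(p-1)}=\infty$. The step size condition is sharp. Among moduli with $\omega(t)/t^2$ nondecreasing, the integral condition is also sharp, already for one exceptional direction. Without exceptional directions, convergence under the step size condition holds for every modulus.

*2020 Mathematics Subject Classification.* 51F99, 47J25, 90C25.

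*Key words and phrases.* $p$-uniformly convex metric space, proximal point algorithm, modulus of convexity, finite length.

## 1. Introduction

In a Hilbert space, the nearest point $y$ to $x$ in a closed convex set satisfies
$$\|z-y\|^2+\|y-x\|^2\le\|z-x\|^2$$
for every $z$ in that set. A proximal step is a projection onto a sublevel set, so it never increases the distance to a minimizer. In a $p$-uniformly convex metric space $(M,d)$ with parameter $C<1$, the corresponding estimate [4, Lemma 3.3] loses a factor $1/C$ at each step.

Let $f:M\to(-\infty,\infty]$ be proper, convex and lower semicontinuous. Given $x_0\in M$ and step sizes $\lambda_n>0$, the *proximal sequence* is
$$x_n=\operatorname*{argmin}_{y\in M}\Big\{f(y)+\frac1{2\lambda_n}d(y,x_{n-1})^p\Big\},\qquad n\ge1.\tag{1.1}$$
It has *finite length* if $\sum d(x_{n-1},x_n)<\infty$. Choi and Ji [4, Theorem 3.6] proved that $\{x_n\}$ converges to the minimizer of $f$ if $M$ is bounded, $f$ is uniformly convex, and $n/\sum_{i\le n}\lambda_i\to0$.

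More is known under curvature bounds. In CAT(0)-spaces, Bačák [2] proved weak convergence when $f$ has a minimizer and $\sum\lambda_n=\infty$, and Leuştean and Sipoş [9] gave rates of strong convergence for uniformly convex $f$. For CAT(1)-spaces see [7]. Convexity alone does not give strong convergence even in Hilbert space [6].

Finite length has been obtained in two ways. The first uses the Kurdyka–Łojasiewicz inequality [3, 10], which can fail for a convex function on $\mathbb R^2$ [3]. The second uses the rectifiability of self-contracted curves in finite-dimensional settings [5, 8, 12]. Its application to (1.1) relies on the monotonicity of distances described above.

Our purpose is to weaken all three hypotheses of Choi and Ji without any curvature bound. We introduce two conditions which allow uniform convexity to fail in finitely many directions. Condition $(U_N)$ is metric. Condition $(S_N)$ concerns Banach spaces, and there the exceptional directions need not be fixed. Both reduce to uniform convexity for $N=0$. Consider the assumptions
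$$\sum_{n=1}^\infty\lambda_n^{1/(p-1)}=\infty,\tag{1.2}$$
$$\int_0^1\log\frac1{\omega(t)}\,dt<\infty.\tag{1.3}$$
We prove the following, with no bound on the diameter of $M$.

1. For uniformly convex $f$, (1.2) gives convergence to the minimizer, and (1.2) cannot be weakened in any space with more than one point (Theorem 3.3).
2. If $f$ has a minimizer and satisfies $(U_N)$ or $(S_N)$ with a modulus obeying (1.3), then $\{x_n\}$ has finite length. Under (1.2) its limit is a minimizer (Theorem 3.8, the main result).
3. If $\omega(t)/t^2$ is nondecreasing and (1.3) fails, there is a divergent example with a minimizer which satisfies $(U_2)$, $(S_1)$ and (1.2) (Theorem 4.1).

For instance, the modulus $t^2\exp(-t^{-\alpha})$, $\alpha>0$, guarantees convergence in (2) exactly when $\alpha<1$. Condition (1.3) has the same form as the growth condition under which Bolte, Daniilidis, Ley and Mazet [3] derive the Kurdyka–Łojasiewicz inequality in Hilbert space. Here no growth is imposed in the exceptional directions, and that inequality may fail.

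Section 2 contains the definitions and examples. The convergence theorems are proved in Section 3, and the divergent sequence is constructed in Section 4.

## 2. $p$-uniformly convex metric spaces and convex functions

Fix $2\le p<\infty$. Geodesics are minimizing and have constant speed. A complete geodesic space $(M,d)$ is *$p$-uniformly convex* [4, 13] if, for some $C\in(0,1]$,
$$d(z,\gamma(t))^p\le(1-t)d(z,x)^p+t\,d(z,y)^p-Ct(1-t)d(x,y)^p\tag{2.1}$$
for all $z\in M$, $t\in[0,1]$ and geodesics $\gamma:[0,1]\to M$ from $x$ to $y$. Geodesics are then unique.

In a Banach space it suffices to have $\|\frac{x+y}2\|^p\le\frac12(\|x\|^p+\|y\|^p)-c\|x-y\|^p$ for some $c>0$. Indeed, the gap between a convex function and its chord is concave, so (2.1) follows with $C=2c$.

Throughout, $M$ is $p$-uniformly convex, and $f:M\to(-\infty,\infty]$ is lower semicontinuous, convex along geodesics, and has nonempty domain $\operatorname{dom}f=\{f<\infty\}$. The minimizer in (1.1) exists and is unique [4, Theorem 3.2].

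A *modulus* is a nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ vanishing exactly at $0$. We call $f$ *uniformly convex* with modulus $\omega$ if
$$f(m)\le\tfrac12\big(f(x)+f(y)\big)-\omega(d(x,y))\tag{2.2}$$
for all $x,y\in\operatorname{dom}f$, where $m$ is their midpoint. Such a function has a unique minimizer ([15]; see [4, Proposition 3.1]).

The *width* of a tuple of points in a normed space is its least height,
$$\operatorname{wd}(y_0,\dots,y_{N+1})=\min_i\operatorname{dist}\big(y_i,\operatorname{aff}\{y_j:j\ne i\}\big).$$

**Definition 2.1.** For an integer $N\ge0$ and a modulus $\omega$, we consider the following conditions on $f$.

$(U_N)$ There are convex Lipschitz functions $h_1,\dots,h_N:\operatorname{dom}f\to\mathbb R$ such that (2.2) holds for those $x,y\in\operatorname{dom}f$ which satisfy $h_j(y)-h_j(x)<d(x,y)$ for all $j$.

$(S_N)$ $M$ is a closed convex subset of a Banach space, and for all $y_0,\dots,y_{N+1}\in\operatorname{dom}f$,
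$$f\Big(\frac1{N+2}\sum_iy_i\Big)\le\frac1{N+2}\sum_if(y_i)-\omega\big(\operatorname{wd}(y_0,\dots,y_{N+1})\big).$$

Condition $(S_N)$ is modelled on Sullivan's $k$-uniform rotundity of norms [16]. Both conditions are preserved when a convex function is added to $f$.

**Example 2.2.** Let $M$ be a closed convex subset of a Banach space $X$, and let $Y\subset X$ be a subspace of codimension $N$. Assume (2.2) only when $x-y\in Y$. Then $(S_N)$ holds with modulus $\frac2{N+2}\omega(\frac t{N+1})$, which satisfies (1.3) if $\omega$ does.

To see this, apply Radon's theorem in $X/Y$. It gives convex combinations $x,y$ of disjoint subfamilies of $y_0,\dots,y_{N+1}$ with $x-y\in Y$. Some coefficient of $x$ is at least $1/(N+1)$, so $\|x-y\|\ge\operatorname{wd}(y_0,\dots,y_{N+1})/(N+1)$. All coefficients of $m=(x+y)/2$ are at most $1/2$. Hence the barycenter is a convex combination of $m$, with weight $2/(N+2)$, and the points $y_i$. Now use (2.2) and convexity.

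In particular, let $\Omega$ be a bounded connected Lipschitz domain, and give $W^{1,p}(\Omega;\mathbb R^N)$ the norm $(\int|u|^p+|\nabla u|^p)^{1/p}$. By the inequalities of Clarkson and Poincaré,
$$f(u)=\int_\Omega|\nabla u|^p+\Phi(u)$$
satisfies $(S_N)$ with a modulus $ct^p$ for *every* proper convex lower semicontinuous $\Phi$.

**Example 2.3.** Let $M$ be locally compact, so that closed balls are compact by the Hopf–Rinow theorem. Say that *geodesics of $S\subset M$ extend* if there is $\rho>0$ such that, for all distinct $x,y\in S$, some $a\in M$ satisfies $d(a,x)=\rho$ and $d(a,y)=\rho+d(x,y)$.

Let $S$ be a bounded convex set with this property. Choose a finite $\rho/3$-net $a_1,\dots,a_N$ in its closed $\rho$-neighborhood, and put $h_j=3^p\rho^{1-p}d(a_j,\cdot)^p$. These functions are convex and Lipschitz on $S$. Given $x,y,a$ as above, take $j$ with $d(a,a_j)\le\rho/3$. Convexity along the geodesic from $a$ through $x$ to $y$ gives
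$$\frac{h_j(y)-h_j(x)}{d(x,y)}\ge\frac{h_j(x)-h_j(a)}\rho\ge2^p-1\ge1.$$
Thus every $f$ with $\operatorname{dom}f\subset S$ satisfies $(U_N)$ with every modulus. Distance coordinates of this kind are used under an upper curvature bound in [11].

**Example 2.4.** Let $S$ in Example 2.3 be closed, let $(M',d')$ be any $p$-uniformly convex space, and let $o\in M'$. Give $S\times M'$ the metric $(d^p+d'^p)^{1/p}$. For every proper convex lower semicontinuous $\Phi$, the function $\Phi(x,x')+d'(x',o)^p$ satisfies $(U_N)$ with the functions $2h_j(x)$ and a modulus $ct^p$. Indeed, for the pairs in question the distance in $M'$ is at least half of the total distance.

## 3. Convergence of the proximal point algorithm

For the sequence (1.1), put
$$d_n=d(x_{n-1},x_n),\qquad g_n=\frac p{2\lambda_n}d_n^{p-1}.$$
We begin with standard slope estimates (compare [1, Chapter 3]).

**Lemma 3.1.** *For $n\ge1$ and $y\in M$:*

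(i) $f(x_n)-f(y)\le g_nd(x_n,y)$;

(ii) $f(x_{n-1})-f(x_n)\ge g_nd_n$;

(iii) *if $f(y)\le f(x_n)$, then $d_n\le d(x_{n-1},y)$.*

*Proof.* Let $y\in\operatorname{dom}f$, and let $\gamma$ be the geodesic from $x_n$ to $y$. By (1.1) and convexity,
$$t\big(f(x_n)-f(y)\big)\le\frac{d(x_{n-1},\gamma(t))^p-d_n^p}{2\lambda_n}.$$
Use $d(x_{n-1},\gamma(t))\le d_n+t\,d(x_n,y)$, divide by $t$ and let $t\to0$ to get (i). For $y=x_{n-1}$ this distance equals $(1-t)d_n$, which gives (ii). Both are trivial for points outside $\operatorname{dom}f$, and (iii) is immediate from (1.1). □

In the next lemma the accumulated length replaces a bound on the diameter. A similar device is used for a different method in [14].

**Lemma 3.2.** *If $\lim f(x_n)>\inf f$, then $\sum d_n<\infty$ and $\sum\lambda_n^{1/(p-1)}<\infty$.*

*Proof.* Choose $y$ and $\theta>0$ with $f(x_n)\ge f(y)+\theta$ for all $n$. Put $R_n=1+d(x_0,y)+d_1+\dots+d_n$. Lemma 3.1 gives $g_n\ge\theta/R_n$ and $\sum g_nd_n<\infty$, so $\sum d_n/R_n<\infty$. Since $\sum_{a<n\le b}d_n/R_n\ge1-R_a/R_b$, the sequence $\{R_n\}$ is bounded. Hence $\sum d_n<\infty$ and $\inf g_n>0$. Finally, $\lambda_n^{1/(p-1)}=(p/(2g_n))^{1/(p-1)}d_n$. □

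**Theorem 3.3.** *Under (1.2), $f(x_n)\to\inf f$. If in addition $f$ is uniformly convex, then $\{x_n\}$ converges to its minimizer. Conversely, if (1.2) fails and $M$ has more than one point, then the proximal sequence of some uniformly convex function does not converge to its minimizer.*

*Proof.* The first assertion follows from Lemma 3.2. If $f$ is uniformly convex with minimizer $z$, then (2.2) gives $\omega(d(x_n,z))\le\frac12(f(x_n)-f(z))\to0$.

For the converse take $z\ne x_0$ and $f=\frac12d(\cdot,z)^p$, which is uniformly convex by (2.1). Put $r_n=d(x_n,z)$. Comparison with the geodesic from $x_{n-1}$ to $z$ shows that $r_n$ minimizes $r^p+(r_{n-1}-r)^p/\lambda_n$ on $[0,r_{n-1}]$. Thus $r_n=r_{n-1}/(1+\lambda_n^{1/(p-1)})$, and $\lim r_n>0$. □

To treat exceptional directions we need a length estimate in Euclidean space. Let $0<\delta\le1$ and $\varepsilon>0$. A *$(\delta,\varepsilon)$-chain* consists of points $\xi_0,\dots,\xi_n$ with $n\ge1$, numbers $t_0<\dots<t_n$, and vectors $u_1,\dots,u_n$ of norm at most one such that, with $\tau_k=t_k-t_{k-1}$,
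$$|\xi_k-\xi_{k-1}|\le\tau_k,\qquad\langle u_k,\xi_m-\xi_{k-1}\rangle\ge\delta\tau_k-\varepsilon(t_m-t_{k-1})\quad(1\le k\le m\le n).$$
For $a<b$, the *defect* of a point $z$ is
$$\Delta_{a,b}(z)=\max_{a<k\le b}\big(\delta\tau_k-\langle u_k,z-\xi_{k-1}\rangle\big)^+.$$
It is convex in $z$, and $\Delta_{a,b}(\xi_m)\le\varepsilon(t_m-t_a)$ for $m\ge b$.

Step 4 below is a discrete form of the mean width argument of [5, 12]. Steps 1–3 are needed because chains need not be self-contracted.

**Lemma 3.4.** *For all $N\ge0$ and $\delta\in(0,1]$ there are $\varepsilon\in(0,\delta/2]$ and $\Lambda\ge1$ such that every $(\delta,\varepsilon)$-chain in $\mathbb R^N$ satisfies*
$$t_n-t_0\le\Lambda\big(|z-\xi_0|+\Delta_{0,n}(z)/\varepsilon\big)\qquad(z\in\mathbb R^N).\tag{3.1}$$

*Proof.* It suffices to prove, for all chains, that
$$t_n-t_0\le\Lambda|\xi_n-\xi_0|.\tag{3.2}$$
Indeed, (3.2) gives (3.1) at once if $|z-\xi_n|\le\Delta_{0,n}(z)/\varepsilon$. Otherwise, appending $\xi_{n+1}=z$, $\tau_{n+1}=|z-\xi_n|$ and $u_{n+1}=(z-\xi_n)/\tau_{n+1}$ produces a chain, to which we apply (3.2).

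We use induction on $N$. Since $\varepsilon\le\delta/2$, every chain satisfies
$$|\xi_k-\xi_{k-1}|\ge\delta\tau_k/2.\tag{3.3}$$
So there are no chains for $N=0$. Let $\varepsilon_0,\Lambda_0$ be the constants for dimension $N-1$, and put
$$\kappa=\varepsilon_0/(8\Lambda_0),\qquad B=\max\{6/\delta,\,2/\kappa^2\}.$$
Choose $J$ so that any $J$ unit vectors in $\mathbb R^N$ include two at distance at most $\kappa^2$. Put $A=B^J$ and $c=(1+2A)^{-N-1}$. Let $V$ be a finite $c/2$-net in the unit sphere, and set
$$\Lambda=\frac{16A^2|V|}{c\delta},\qquad\varepsilon=\frac{\min\{\kappa^2,c\}}{16A\Lambda}.$$

We prove (3.2) by a second induction, on $n$. The case $n=1$ follows from (3.3). Let $n\ge2$, and write $D_{a,b}=\operatorname{diam}\{\xi_a,\dots,\xi_b\}$. Splitting into at most two shorter chains gives
$$t_b-t_a\le2\Lambda D_{a,b}\qquad(0\le a<b\le n).\tag{3.4}$$

*Step 1. Let $R>0$ and $|w|=1$. If $|\xi_a-z|\le\kappa^2R$ and $\Delta_{a,b}(z\pm Rw)\le\kappa^2R$ for both signs, then $t_b-t_a\le\kappa R$.*

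Otherwise, decrease $b$ to the first index with $t_b-t_a>\kappa R$. For $a<k\le b$ we have $|\xi_{k-1}-z|\le2\kappa R$, so the two defect bounds give $|\langle u_k,w\rangle|\le3\kappa$. Let $\pi$ be the orthogonal projection onto $w^\perp$. Then
$$\langle\pi u_k,\pi\xi\rangle\ge\langle u_k,\xi\rangle-3\kappa|\xi|\qquad(\xi\in\mathbb R^N).$$
Since $\varepsilon+3\kappa\le\varepsilon_0$, the projected points and vectors, with the same $t_a,\dots,t_b$, form a $(\delta,\varepsilon_0)$-chain in $w^\perp$. By convexity $\Delta_{a,b}(z)\le\kappa^2R$, so $\pi z$ has defect at most $7\kappa^2R$ in the projected chain. Now (3.1) in dimension $N-1$ gives $t_b-t_a\le8\Lambda_0\kappa^2R/\varepsilon_0=\kappa R$, a contradiction.

*Step 2. If $\rho>0$, $|\xi_a-z|\le\rho$ and $\Delta_{a,b}(z)\le\rho$, then $|\xi_m-z|\le A\rho$ for $a\le m\le b$.*

Translate so that $z=0$. For $a<k\le b$ we have $\delta\tau_k\le|\xi_{k-1}|+\rho$, and hence $|\xi_k|\le(3/\delta)\max\{|\xi_{k-1}|,\rho\}$. Suppose the claim fails. For $1\le j\le J$, let $m_j\in(a,b]$ be the first index with $|\xi_{m_j}|>B^j\rho$. Then $|\xi_{m_j}|\le B^{j+1}\rho/2$.

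Two of these points, with indices $a'<b'$, have directions at distance at most $\kappa^2$. Put $R=|\xi_{a'}|$ and $w=\xi_{b'}/|\xi_{b'}|$. Then
$$|\xi_{a'}-Rw|\le\kappa^2R,\qquad|\xi_{b'}|\ge2R,\qquad\Delta_{a',b'}(0)\le\rho\le\kappa^2R/2.$$
Also $D_{a',b'}\le2|\xi_{b'}|$, so (3.4) gives $\Delta_{a',b'}(\xi_{b'})\le4\varepsilon\Lambda|\xi_{b'}|$. By convexity,
$$\Delta_{a',b'}(2Rw)\le\rho+8\varepsilon\Lambda R\le\kappa^2R.$$
Step 1 with center $Rw$ now yields $R\le|\xi_{b'}-\xi_{a'}|\le\kappa R$, which is impossible. This proves the claim.

Apply it with $z=\xi_b$ and $\rho=\max\{|\xi_b-\xi_a|,\,2\varepsilon\Lambda D_{a,b}\}$. Since $D_{a,b}\le2A\rho$ and $4A\varepsilon\Lambda\le c<1$, we obtain
$$0<D_{a,b}\le2A|\xi_b-\xi_a|,\qquad\varepsilon(t_b-t_a)\le c|\xi_b-\xi_a|.\tag{3.5}$$

*Step 3. Fix $a<n$, and put $r_m=|\xi_m-\xi_a|$ and $v_m=(\xi_m-\xi_a)/r_m$ for $m>a$. Every convex combination of the $v_m$ has norm greater than $c$.*

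Otherwise, Carathéodory's theorem gives $m_1<\dots<m_s$ with $s\le N+1$, and positive weights $\beta_i$ of sum one, such that $|\sum\beta_iv_{m_i}|\le c$. Put $\sigma_j=c+\sum_{i<j}\beta_i$. For fixed $j\le s$, let
$$S=\sum_{i\ge j}\frac{\beta_i}{r_{m_i}},\qquad z=\frac1S\sum_{i\ge j}\frac{\beta_i}{r_{m_i}}\xi_{m_i}.$$
Then $|z-\xi_a|\le\sigma_j/S$. By convexity and (3.5), $\Delta_{a,m_j}(z)\le c/S\le\sigma_j/S$. Step 2 gives $\beta_j\le Sr_{m_j}\le2A\sigma_j$, that is, $\sigma_{j+1}\le(1+2A)\sigma_j$. Therefore $1+c=\sigma_{s+1}\le(1+2A)^{N+1}c=1$, a contradiction.

*Step 4.* By Step 3 and separation, for each $a<n$ there is $v\in V$ such that, for all $m>a$,
$$\langle v,\xi_m-\xi_a\rangle\ge\frac c2r_m\ge\frac c{4A}|\xi_{a+1}-\xi_a|\ge\frac{c\delta}{8A}\tau_{a+1}.$$
Here we used (3.5) and (3.3). Each term of $W_a=\sum_{v\in V}\min_{m\ge a}\langle v,\xi_m\rangle$ is nondecreasing in $a$, so $W_{a+1}-W_a\ge c\delta\tau_{a+1}/(8A)$. Summing,
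$$\frac{c\delta}{8A}(t_n-t_0)\le W_n-W_0\le|V|D_{0,n}\le2A|V|\,|\xi_n-\xi_0|.$$
This is (3.2). □

We transfer this estimate to $M$ by convex coordinates, which may change from step to step. Inequalities and positive parts of vectors are taken coordinatewise.

**Lemma 3.5.** *Let $S_0\supset\dots\supset S_K$ be convex subsets of $M$, with $y_k\in S_k$ and $z\in S_K$. Let $F_1,\dots,F_K:S_0\to\mathbb R^N$ be $L$-Lipschitz maps with convex coordinates, $L\ge1$, and put $F_0=F_1$. Suppose that $\ell_k>0$ and $\eta_k\ge0$ satisfy, for $1\le k\le K$,*
$$d(y_{k-1},y_k)\le\ell_k\le\big|(F_k(y)-F_k(y_{k-1}))^+\big|+\eta_k\qquad(y\in S_k),$$
$$|F_k-F_{k-1}|\le\eta_k\quad\text{on }S_{k-1}.$$
*Then $\sum\ell_k\le\Lambda_1\big(d(y_0,z)+\sum\eta_k\big)$, where $\Lambda_1$ depends only on $N$ and $L$.*

*Proof.* In $\mathbb R^{N+1}$ define
$$G_k=(F_k,0)+(\eta_1+\dots+\eta_k)(1,\dots,1),\qquad\xi_k=G_k(y_k),\qquad Z_k=G_k(S_k)+[0,\infty)^{N+1}.$$
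The sets $Z_k$ are convex because the coordinates of $G_k$ are convex. They decrease because $G_k\ge G_{k-1}$ on $S_{k-1}$. Moreover,
$$|\xi_k-\xi_{k-1}|\le\tau_k:=L\ell_k+(N+2)\eta_k.$$
For $y\in S_k$ we have $G_k(y)-\xi_{k-1}\ge(F_k(y)-F_k(y_{k-1}),\eta_k)$. Hence
$$\operatorname{dist}(\xi_{k-1},Z_k)\ge\max\{\ell_k/2,\eta_k\}\ge\delta\tau_k,\qquad\delta=\frac1{2L+N+2}.$$
By separation there are unit vectors $u_k$ with $\langle u_k,\zeta-\xi_{k-1}\rangle\ge\delta\tau_k$ for all $\zeta\in Z_k$. We thus have a $(\delta,\varepsilon)$-chain for every $\varepsilon>0$, and $G_K(z)\in Z_K$ has defect zero. Since $|G_K(z)-\xi_0|\le L\,d(y_0,z)+(N+2)\sum\eta_k$, the assertion follows from (3.1). □

Condition $(S_N)$ supplies no coordinates, so the next two lemmas construct them. The first is a standard greedy argument. We write $B_X$ for the closed unit ball of a normed space $X$.

**Lemma 3.6.** *Let $S\subset X$ be compact with $0\in S$. If every $(N+2)$-tuple in $S$ has width at most $\eta$, then $S\subset E+2^{N+1}\eta B_X$ for a subspace $E$ of dimension at most $N$.*

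*Proof.* Put $v_0=0$. For $j=1,\dots,N+1$, choose $v_j\in S$ at maximal distance $s_j$ from $\operatorname{span}\{v_i:i<j\}$. The $s_j$ are nonincreasing. It suffices to show that $s_{N+1}\le2^{N+1}\eta$, so assume $s_{N+1}>0$.

For $x=\sum_{i\ge1}a_iv_i$, passing to the quotient by $\operatorname{span}\{v_i:i<j\}$ gives $|a_j|s_j\le\|x\|+s_j\sum_{i>j}|a_i|$. By downward induction,
$$\sum_{i\ge1}|a_i|\le2^{N+1}\|x\|/s_{N+1}.$$
If $x$ is the difference between one of $v_0,\dots,v_{N+1}$ and an affine combination of the others, the left side is at least one. Hence $\eta\ge\operatorname{wd}(v_0,\dots,v_{N+1})\ge2^{-N-1}s_{N+1}$. □

**Lemma 3.7.** *Let $D_1\supset\dots\supset D_K$ be nonempty bounded subsets of $X$. Suppose that $D_k\subset E_k+\theta_kB_X$, where $\theta_k\ge0$ and $E_k$ is a subspace of dimension at most $N$. Then there are linear maps $T_k:X\to\mathbb R^{2N}$ with*
$$\|T_k\|\le c_N,\qquad\|x\|\le|T_kx|+c_N\theta_k\quad(x\in D_k),\qquad\sum_{k=2}^K\sup_{x\in D_k}|T_kx-T_{k-1}x|\le c_N\theta_1,$$
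*where $c_N$ depends only on $N$.*

*Proof.* Up to rescaling the maps, we may use the $\ell^1$-norm on the target. Put $r_k=\sup_{x\in D_k}\|x\|$. We first prove a variant by induction on $N$. In it the target is $\mathbb R^N$, the constant is called $b_N$, and the last bound is $b_Nr_1$.

For $N=0$ take $T_k=0$. Let $N\ge1$. Put $T_k=0$ when $r_k=0$, and divide the other indices into the intervals
$$I_j=\{k:2^{-j-1}r_1<r_k\le2^{-j}r_1\},\qquad j\ge0.$$
For a nonempty $I_j$, choose $v$ in the last of the sets $D_k$, $k\in I_j$, with $\|v\|>2^{-j-1}r_1$. Then $v$ belongs to all of these sets. Take a norm-one functional $\phi$ with $\phi(v)=\|v\|$, and put $Px=x-\phi(x)v/\|v\|$, so that $\|P\|\le2$.

We claim that for $k\in I_j$ the set $PD_k$ lies within $12\theta_k$ of a subspace of dimension at most $N-1$. Let $x\in D_k$, and note that $\|x\|\le2\|v\|$. If $\|v\|\le2\theta_k$, then $\|Px\|\le8\theta_k$, and the zero subspace works. Otherwise choose $v',x'\in E_k$ with $\|v-v'\|\le\theta_k$ and $\|Px-x'\|\le3\theta_k$. Then $0<\|v'\|\le3\phi(v')$ and $|\phi(x')|\le3\theta_k$. The point $x'-\phi(x')v'/\phi(v')$ is within $12\theta_k$ of $Px$, and it lies in the proper subspace $E_k\cap\ker\phi$ of $E_k$. This proves the claim.

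The induction hypothesis gives maps $T_k'$ for the sets $PD_k$, $k\in I_j$. Put $T_k=(\phi,T_k'P)$. Then $\|T_k\|\le1+2b_{N-1}$, and on $D_k$
$$\|x\|\le|\phi(x)|+\|Px\|\le|T_kx|+12b_{N-1}\theta_k.$$
In the sum of variations, the first index of $I_j$ contributes at most $2(1+2b_{N-1})2^{-j}r_1$. The other indices of $I_j$ together contribute at most $2b_{N-1}2^{-j}r_1$. Summing over $j$ proves the variant.

Now take an Auerbach basis $\{e_i\}$ of $E_1$, and extend its coordinate functionals to norm-one functionals $\phi_i$ on $X$. The map $Qx=x-\sum\phi_i(x)e_i$ vanishes on $E_1$ and has norm at most $N+1$. Hence
$$QD_k\subset QE_k+(N+1)\theta_kB_X,\qquad QD_1\subset(N+1)\theta_1B_X.$$
Let $T_k''$ be given by the variant for the sets $QD_k$. The maps $T_k=((\phi_i)_i,T_k''Q)$, padded with zeros if necessary, have the required properties. □

**Theorem 3.8.** *Let $M$ be a $p$-uniformly convex metric space, and let $f$ be a proper convex lower semicontinuous function on $M$ which has a minimizer. Suppose that $f$ satisfies $(U_N)$ or $(S_N)$ for some $N$, with a modulus satisfying (1.3). Then, for every starting point and all positive step sizes, the sequence (1.1) has finite length and hence converges. Under (1.2), its limit is a minimizer of $f$.*

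*Proof.* The last assertion follows from convergence, Theorem 3.3 and lower semicontinuity. It remains to prove finite length.

Let $z$ be a minimizer, and normalize $f(z)=0$. By Lemma 3.2 we may assume $f(x_n)\to0$. If some $f(x_n)=0$, the sequence is eventually constant. So assume $f(x_n)>0$ for all $n$. Then $g_n,d_n>0$ by Lemma 3.1(i). After discarding finitely many terms, $s_0:=f(x_1)<\omega(1)$.

For $0<s\le s_0$ put $\psi(s)=\sup\{t:\omega(t)\le s\}\le1$. By (1.3),
$$\Psi:=\sum_{i\ge0}\psi(2^{-i}s_0)=\int_0^1\#\{i\ge0:\omega(t)\le2^{-i}s_0\}\,dt<\infty.$$

Fix $n\ge2$. Define $1=n_0<\dots<n_K=n$ by letting $n_k$ be the first $m>n_{k-1}$ such that $g_m\le g_{n_{k-1}}/2$ or $m=n$. Put
$$y_k=x_{n_k},\qquad\ell_k=\sum_{n_{k-1}<i\le n_k}d_i,\qquad\psi_k=\psi(f(y_{k-1})).$$
We claim that
$$\ell_k\le5\,d(y_{k-1},y)\qquad\text{whenever }f(y)\le f(y_k).\tag{3.6}$$
Write $a=n_{k-1}$, $b=n_k$ and $\ell'=\ell_k-d_b$. Since $g_i>g_a/2$ for $a<i<b$, Lemma 3.1 gives
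$$\tfrac12g_a\ell'\le f(x_a)-f(y)\le g_ad(x_a,y),\qquad d_b\le d(x_{b-1},y)\le\ell'+d(x_a,y).$$
These inequalities prove (3.6).

Suppose that $(U_N)$ holds. Put $S_k=\{f\le f(y_k)\}$, and let $y\in S_k$. Either $h_j(y)-h_j(y_{k-1})\ge d(y_{k-1},y)$ for some $j$, or (2.2) gives $\omega(d(y_{k-1},y))\le f(y_{k-1})$ and hence $d(y_{k-1},y)\le\psi_k$. By (3.6), Lemma 3.5 applies with $F_k=5(h_1,\dots,h_N)$ and $\eta_k=5\psi_k$.

Suppose instead that $(S_N)$ holds. Translate so that $z=0$, and put $S_k=\operatorname{conv}\{0,y_k,\dots,y_K\}$. Then $0\le f\le f(y_k)$ on $S_k$, so every $(N+2)$-tuple in $S_{k-1}$ has width at most $\psi_k$. By Lemma 3.6, the sets $D_k=S_{k-1}-S_{k-1}\supset S_{k-1}$ satisfy the hypothesis of Lemma 3.7 with $\theta_k=2^{N+2}\psi_k$. By (3.6), Lemma 3.5 applies, in dimension $2N$, with
$$F_k=5T_k,\qquad\eta_k=5c_N\theta_k+\sup_{D_k}|F_k-F_{k-1}|.$$
Here $\sum\eta_k\le10c_N\sum\theta_k$.

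In both cases there is $\Lambda_2$, independent of $n$, such that
$$R:=d(x_1,z)+\sum_{i=2}^nd_i\le\Lambda_2\Big(d(x_1,z)+\sum_{k=1}^K\psi_k\Big).$$
Each $y_k$ lies within $R$ of $z$. Lemma 3.1(i) and the choice of the $n_k$ therefore give $f(y_{k-1})\le2^{-(k-1)}g_1R$ for $1\le k\le K$. In particular $s_0\le g_1R$. Estimating the first $\lceil\log_2(g_1R/s_0)\rceil$ terms $\psi_k$ by $1$ and the sum of the others by $\Psi$, we get
$$R\le\Lambda_2\big(d(x_1,z)+\Psi+1+\log_2(g_1R/s_0)\big).$$
This bounds $R$ independently of $n$. □

Theorem 3.8 applies to the functions in Example 2.4 and to the integral functionals in Example 2.2 whenever they have a minimizer. It also has the following consequence, in which no modulus appears.

**Corollary 3.9.** *Let $M$ be a locally compact $p$-uniformly convex metric space. Let $f$ be proper, convex and lower semicontinuous, and suppose that geodesics of $\operatorname{dom}f$ extend. Then every bounded proximal sequence has finite length. Under (1.2), it converges to a minimizer of $f$.*

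*Proof.* Take a closed ball containing the sequence, and redefine $f$ to be $\infty$ outside it. This does not change the sequence. The new function has a minimizer by compactness, and it satisfies $(U_N)$ with every modulus by Example 2.3. Apply Theorem 3.8 to it, and Theorem 3.3 to $f$. □

## 4. Divergence of the proximal point algorithm

We now show that (1.3) is sharp.

**Theorem 4.1.** *Let $p\ge2$, and let $\omega$ be a modulus such that $\omega(t)/t^2$ is nondecreasing and (1.3) fails. There are a $p$-uniformly convex Banach space $X$, isomorphic to $\ell^2$, and a continuous convex function $f:X\to\mathbb R$ such that:*

(i) *$f$ has a minimizer and satisfies both $(U_2)$ and $(S_1)$ with modulus $\omega$;*

(ii) *for some step sizes satisfying (1.2), there is a relatively compact proximal sequence which does not converge, even weakly.*

*Proof.* We first choose the sequence, and then fit the norm and the function to it.

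*The sequence.* The function $\nu(r)=\omega(40r)/r^2$ is positive and nondecreasing, and $\int_0^1\log(1/\nu)=\infty$. In particular $\nu(0+)=0$. For $n\ge0$ put
$$r_n=\tfrac12\sup\{r\in(0,1]:\nu(r)\le6^{-n}/4\}.$$
Then $0<r_n\le1$, $r_n\downarrow0$ and $\nu(r_n)\le6^{-n}/4$. Moreover,
$$2\sum_nr_n=\int_0^1\#\{n\ge0:\nu(r)\le6^{-n}/4\}\,dr\ge\int_0^1\log_6\frac1{4\nu(r)}\,dr=\infty.$$
Let $b_0=0$ and $b_n=b_{n-1}\pm r_{n-1}$. Choose the signs so that $b_n$ increases until it exceeds $1$, then decreases until it is negative, and so on. Then $\{b_n\}$ is bounded and divergent.

Let $X$ be a Hilbert space with norm $|\cdot|$ and orthonormal basis $v,e_{-2},e_{-1},e_0,\dots$. The sequence
$$x_n=b_nv+r_ne_n$$
is relatively compact and does not converge weakly.

*The norm.* Put $\rho_{-1}=\rho_0=1$. For $n\ge1$ put $\rho_n=r_n/r_{n-1}\le1$ and
$$w_n=\frac{x_{n-1}-x_n}{r_{n-1}}=\pm v+e_{n-1}-\rho_ne_n,$$
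$$u_n=e_n+(2+\rho_n)e_{n-1}+2\rho_{n-1}e_{n-2}+\rho_{n-1}\rho_{n-2}e_{n-3}.$$
Then $|w_n|^2\le3$ and $|u_n|^2\le15$. For $m=n+1,n,n-1,n-2,n-3$, as long as $m\ge1$, the products $\langle u_n,w_m\rangle$ are respectively
$$1,\quad2,\quad-\rho_n\rho_{n-1},\quad-\rho_{n-1}\rho_{n-2},\quad-\rho_{n-1}\rho_{n-2}\rho_{n-3}.$$
All other products vanish.

By the intermediate value theorem, choose $\theta_n\in(0,1/10)$ so that $\alpha_n:=2-\theta_n|w_n|^2$ satisfies $\theta_n\alpha_n=1/10$. Put $a_n=u_n-\theta_nw_n$, and define
$$\|x\|^2=\tfrac1{10}|x|^2+\sup_{m\ge1}\langle a_m,x\rangle^2.$$
This is an equivalent norm, with $\|x\|\le5|x|$. The parallelogram law gives
$$\Big\|\frac{x+y}2\Big\|^2+\frac{\|x-y\|^2}{1000}\le\frac{\|x\|^2+\|y\|^2}2.$$
Raising this to the power $p/2$ shows that $(X,\|\cdot\|)$ is $p$-uniformly convex.

We have $\langle a_n,w_n\rangle=\alpha_n\ge1.7$, while $|\langle a_m,w_n\rangle|\le1.3$ for $m\ne n$. Since $\alpha_nu_n=\frac1{10}w_n+\alpha_na_n$, it follows that
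$$\|w_n\|^2=\tfrac1{10}|w_n|^2+\alpha_n^2=2\alpha_n>1.$$
The Cauchy–Schwarz inequality gives $\alpha_n\langle u_n,x\rangle\le\|w_n\|\,\|x\|$, that is,
$$\langle u_n,x\rangle\le\frac{2\|x\|}{\|w_n\|},\qquad\text{with equality at }x=w_n.\tag{4.1}$$

*The function.* Let $P$ be the orthogonal projection onto $v^\perp$. Put $G(s)=\int_0^s\nu(\sqrt\sigma)\,d\sigma$ and $q_m=6^{-m}u_m-2r_m\nu(r_m)e_m$, and define
$$f(x)=G(|Px|^2)+\sup_{m\ge1}\langle q_m,x\rangle^+.$$
The function $G$ is increasing, convex and superadditive. Hence $f$ is continuous, convex and nonnegative, and it vanishes on $\mathbb Rv$.

Consider two or three points $y_i$ with mean $\bar y$. Suppose that the points $Py_i$ have $|\cdot|$-diameter at least $t/6$, where $t>0$. Their variance is then at least $t^2/216$. Therefore the mean of the values $f(y_i)$ exceeds $f(\bar y)$ by at least
$$G\Big(\frac{t^2}{216}\Big)\ge\Big(\frac{t^2}{216}-\frac{t^2}{1600}\Big)\nu\Big(\frac t{40}\Big)\ge\omega(t).\tag{4.2}$$

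For $(U_2)$, use the functions $\pm10\langle v,\cdot\rangle$. If $10|\langle v,y-x\rangle|<t:=\|y-x\|$, then $|\langle v,y-x\rangle|<|y-x|/2$. So $|P(y-x)|\ge\frac{\sqrt3}2|y-x|\ge t/6$, and (4.2) applies.

For $(S_1)$, take three points of width $t>0$. The point with the middle $v$-coordinate differs from some point of the opposite side by a vector in $v^\perp$. This vector has $\|\cdot\|$-norm at least $t$. So the projected points have diameter at least $t/5$, and (4.2) applies again. This proves (i).

*The proximal steps.* Let $n\ge1$. We have $\langle q_n,x_n\rangle\ge6^{-n}r_n/2$. For $m<n$ we have $\langle q_m,x_n\rangle=0$, and for $m>n$,
$$\langle q_m,x_n\rangle\le3\cdot6^{-m}r_n\le6^{-n}r_n/2.$$
Thus $q_n$ is a subgradient at $x_n$ of the second term of $f$. The vector $2r_n\nu(r_n)e_n$ is a subgradient of the first term there. Hence $6^{-n}u_n$ is a subgradient of $f$ at $x_n$.

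Put
$$d_n=r_{n-1}\|w_n\|,\qquad g_n=\frac{2\cdot6^{-n}}{\|w_n\|},\qquad\lambda_n=\frac{p\,d_n^{p-1}}{2g_n}=\frac p4\,6^n\|w_n\|^pr_{n-1}^{p-1}.$$
By (4.1) and the convexity of $t\mapsto t^p$, every $y\in X$ satisfies
$$f(y)-f(x_n)\ge6^{-n}\langle u_n,y-x_n\rangle\ge g_n\big(d_n-\|x_{n-1}-y\|\big)\ge\frac{d_n^p-\|x_{n-1}-y\|^p}{2\lambda_n}.$$
So $\{x_n\}$ satisfies (1.1). Finally, $\lambda_n^{1/(p-1)}\ge r_{n-1}$, which gives (1.2). □

*Remark 4.2.* We may restrict $f$ to the closed convex hull of $\{x_n\}$, which is compact and contains minimizers. Thus the extension hypothesis in Corollary 3.9 cannot be dropped. For $\omega(t)=t^2e^{-1/t}$, the numbers $r_n$ are comparable to $1/n$, so $\lambda_n\to\infty$. The example then meets both the diameter condition and the step size condition of [4, Theorem 3.6].

*Remark 4.3.* Taking $b_n=0$ and working in $v^\perp$, the same construction gives a uniformly convex function with modulus $\omega$ and a proximal sequence of infinite length. So, for the moduli considered, (1.3) is sharp for finite length even when $N=0$.
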